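\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Cs}{\mathcal C}
\newcommand{\bO}{\mathbf{\Omega}}
\newcommand{\hO}{\widehat\Omega}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\Int}{int}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{About Generic $[q]$-regularity of Collections of Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when almost all translations of prox-regular sets, or of manifolds of finite smoothness, must have the H\"older regularity properties of Kruger and Thao.
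For two prox-regular sets in $\R^n$, $[q]$-semiregularity and $[q]$-subregularity are generic for some $q>0$ if $n\le6$, and can fail to be generic for every $q>0$ if $n\ge7$.
For three or more sets, the last good dimension is $5$.
For $\Cs^s$ manifolds whose intersection has expected dimension $e$, the threshold is $s=e/2+1$, whereas generic transversality needs $s=e+1$.
The admissible orders $q$ are found exactly.
It follows that the Minkowski sum of two compact sets of positive reach has a boundary of measure zero in dimensions up to $6$, but not always in dimension $7$.
Sard type theorems for set-valued mappings are also deduced.
\end{abstract}

\section{Introduction}

A qualification condition for a collection of sets is usually imposed at a common point which is not known in advance.
It is therefore useful to know that the condition holds at all common points unless the sets are in an exceptional position.

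Kruger and Thao \cite{KT} introduced three such conditions of H\"older type: $[q]$-semiregularity, $[q]$-subregularity and uniform $[q]$-regularity.
Further characterizations at a given point can be found in \cite{CK}.
Two of the three properties are defined by translating the sets.
The examples in \cite{KT} which separate the H\"older properties from the linear ones do not themselves survive translation: almost all their translates are linearly regular at every common point.
This suggests a question.
\emph{For which classes of sets are almost all translates H\"older regular, although they need not be linearly regular?}

Much is known in the linear case.
Almost all translates of two closed semialgebraic sets are uniformly regular, or transversal \cite[Theorem~7.1]{DIL}; this rests on Ioffe's Sard theorem \cite{Iof}.
For $\Cs^s$ manifolds whose intersection has expected dimension $e$, the same holds if $s\ge e+1$, by the sharp forms of Sard's theorem due to Bates \cite{Bat} and Moreira \cite{Mor}.
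Examples going back to Whitney \cite{Whi} show that less smoothness is not enough.
For sets of positive reach \cite{Fed}, transversality of almost all translates is used as a hypothesis in integral geometry, under the name of the non-osculating condition; cf.\ \cite{RZ}.
Below the Sard threshold, theorems of Dubovitski\u\i\ type \cite{FKR} bound the size of the set of nontransversal points, but give no regularity estimate at these points.

We show that, beyond the range of Sard's theorem, there is a second range in which $[q]$-semiregularity and $[q]$-subregularity remain generic while uniform $[q]$-regularity does not, and we find exactly where this range ends.
The reason is that a nontransversal point of corank one is harmless for almost every translation.
Only points of corank at least two have to be removed, and this takes about half as many derivatives.

Section~\ref{S2} states the main results, Theorems~\ref{T1} and \ref{T2}, and gives the examples which prove their sharpness.
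Section~\ref{S3} introduces the corank in terms of Fr\'echet normals and proves the positive statements.
Section~\ref{S4} treats set-valued mappings.

Throughout, $X=\R^n$, and all spaces, including products, carry Euclidean norms.
We write $B_\delta(x)$ for a closed ball and $d(x,\Omega)$ for the distance to a set, with $d(x,\emptyset)=\infty$.
The Fr\'echet normal cone $N_\Omega(\omega)$ consists of all $\xi$ such that $\langle\xi,\omega'-\omega\rangle\le o(\|\omega'-\omega\|)$ for $\omega'\in\Omega$.
The words ``null'' and ``almost all'' refer to Lebesgue measure.
For real $s\ge1$, a mapping is of class $\Cs^s$ if its derivatives of order $\lfloor s\rfloor$ are continuous and locally H\"older with exponent $s-\lfloor s\rfloor$.
A \emph{$\Cs^s$ manifold} is a closed subset of $X$ which is locally, in suitable orthonormal coordinates, the graph of a $\Cs^s$ mapping of a fixed number of variables.

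\section{Generic $[q]$-regularity of collections of sets}\label{S2}

Let $\bO=\{\Omega_1,\ldots,\Omega_m\}$ be a collection of $m\ge2$ closed subsets of $X$, and let $q\in(0,1]$.
For $a=(a_1,\ldots,a_m)\in X^m$, put $\bO-a:=\{\Omega_1-a_1,\ldots,\Omega_m-a_m\}$.

\subsection{Definitions}

We use the three properties in their metric form \cite[Theorem~1]{KT}.

\begin{definition}\label{D1}
Let $\bar x\in\bigcap_i\Omega_i$ and consider the inequality
\begin{equation}\label{main}
\gamma\, d\Bigl(x,\bigcap_{i=1}^m(\Omega_i-x_i)\Bigr)\le\max_{1\le i\le m}d^q(x+x_i,\Omega_i).
\end{equation}
\begin{enumerate}
\item
$\bO$ is $[q]$-semiregular at $\bar x$ if, for some $\gamma>0$ and all $x_1,\ldots,x_m$ near $0$,
$\gamma\, d\bigl(\bar x,\bigcap_i(\Omega_i-x_i)\bigr)\le\max_i\|x_i\|^q$.
\item
$\bO$ is $[q]$-subregular at $\bar x$ if, for some $\gamma>0$, \eqref{main} holds for all $x$ near $\bar x$ and $x_1=\ldots=x_m=0$.
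\item
$\bO$ is uniformly $[q]$-regular at $\bar x$ if, for some $\gamma>0$, \eqref{main} holds for all $x$ near $\bar x$ and all $x_1,\ldots,x_m$ near $0$.
\end{enumerate}
$\bO$ has one of these properties \emph{generically} if, for almost all $a\in X^m$, the collection $\bO-a$ has it at every common point.
\end{definition}

Property (iii) implies the other two, and each property becomes weaker as $q$ decreases.
The prefix $[1]$ is omitted.

\begin{definition}
A closed set $\Omega$ is \emph{subsmooth} \cite{ADT} if, for every $\bar\omega\in\Omega$ and $\varepsilon>0$,
\begin{equation}\label{ss}
\langle\xi,\omega'-\omega\rangle\le\varepsilon\|\xi\|\,\|\omega'-\omega\|
\end{equation}
for all $\omega,\omega'\in\Omega$ near $\bar\omega$ and all $\xi\in N_\Omega(\omega)$.
It is \emph{prox-regular} \cite{PRT} if, for every $\bar\omega\in\Omega$, there is an $R>0$ such that
\begin{equation}\label{pr}
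\langle\xi,\omega'-\omega\rangle\le R\|\xi\|\,\|\omega'-\omega\|^2
\end{equation}
for all $\omega,\omega'\in\Omega$ near $\bar\omega$ and all $\xi\in N_\Omega(\omega)$.
\end{definition}

Prox-regular sets and $\Cs^1$ manifolds are subsmooth.
$\Cs^2$ manifolds, closed convex sets and their images under $\Cs^2$ diffeomorphisms of $X$ are prox-regular.
A compact set is prox-regular exactly when it has positive reach.
Passing to the limit in \eqref{ss} shows that, for a subsmooth set, the mapping $N_\Omega$ has closed graph.
Hence it coincides with the limiting normal cone, and is nontrivial at every boundary point.

\subsection{Main results}

\begin{theorem}\label{T1}
Put $n_2:=6$, and $n_m:=5$ for $m\ge3$.
\begin{enumerate}
\item
If $n\le3$, every collection of $m$ prox-regular sets in $\R^n$ is generically uniformly regular.
\item
If $4\le n\le n_m$, every such collection is generically $[q]$-semiregular and generically $[q]$-subregular for all $q<1/(n-1)$.
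\item
If $n\ge4$, there is such a collection $\bO$ for which, for all $a$ in a set of positive measure, $\bO-a$ has a common point where it is neither $[\frac1{n-1}]$-semiregular, nor $[\frac1{n-1}]$-subregular, nor uniformly $[q]$-regular for any $q>0$.
\item
If $n>n_m$, there is such a collection $\bO$ for which, for all $a$ in a set of positive measure, $\bO-a$ has a common point where it is neither $[q]$-semiregular nor $[q]$-subregular for any $q>0$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{T2}
Let $c_1,\ldots,c_m$ be nonnegative integers. Put
\[
e:=n-\sum_ic_i,\qquad \kappa:=\sum_ic_i-\max_ic_i,
\]
and suppose $e\ge1$.
Consider collections of manifolds of codimensions $c_1,\ldots,c_m$ in $\R^n$, and let $s\ge1$.
\begin{enumerate}
\item
If $s\ge e+1$ or $\kappa=0$, every such collection of class $\Cs^s$ is generically uniformly regular.
\item
If $s\ge e/2+1$ or $\kappa=1$, every such collection of class $\Cs^s$ is generically $[q]$-semiregular and generically $[q]$-subregular for all $q<1/(e+1)$.
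\item
If $\kappa\ge1$, there is such a collection, of class $\Cs^s$ for all $s<e+1$, which satisfies the conclusion of Theorem~\ref{T1}~(iii) with $\frac1{e+1}$ in place of $\frac1{n-1}$.
\item
If $\kappa\ge2$, there is such a collection, of class $\Cs^s$ for all $s<e/2+1$, which satisfies the conclusion of Theorem~\ref{T1}~(iv).
\end{enumerate}
\end{theorem}

\begin{remark}
Parts (i) are included for comparison, and no novelty is claimed for them.
The omitted case $e\le0$ is classical: $\Cs^1$ manifolds are generically transversal if $e=0$, and almost all their translates have no common point if $e<0$.
\end{remark}

The change between dimensions $6$ and $7$ can also be stated without reference to regularity.

\begin{corollary}\label{C1}
If $n\le6$, the Minkowski sum of two compact sets of positive reach in $\R^n$ has a null boundary.
If $n\ge7$, such a sum can be nowhere dense and of positive measure.
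\end{corollary}

\subsection{Examples}

Let $f:\R^N\to\R^c$ be continuous and $f(\bar x)=\bar y$.
If the pair $\{\gph f,\R^N\times\{\bar y\}\}$ is $[q]$-semiregular, respectively $[q]$-subregular, at $(\bar x,\bar y)$, then there is a $\gamma>0$ such that, respectively,
\begin{align}
\gamma\,d(\bar x,f^{-1}(y))&\le\|y-\bar y\|^q&&\text{for all $y$ near $\bar y$},\label{fsemi}\\
\gamma\,d(x,f^{-1}(\bar y))&\le\|f(x)-\bar y\|^q&&\text{for all $x$ near $\bar x$}.\label{fsub}
\end{align}
For \eqref{fsemi}, shift the second set vertically; for \eqref{fsub}, use the points $(x,\bar y)$.
Similarly, uniform $[q]$-regularity of the pair implies that $f$ is open near $\bar x$.
When $f=(f_1,f_2)$, the same two inequalities follow in the same way from the corresponding properties, at $(\bar x,0)$, of the triple
\begin{equation}\label{triple}
\{\gph(f_1-\bar y_1),\ \gph(f_2-\bar y_2),\ \R^N\times\{0\}\}\quad\text{in }\R^{N+1}.
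\end{equation}

All cubes below are closed and parallel to the axes.
Let $Q'\subset Q$ be concentric cubes whose sides differ by $\rho\in(0,1]$.
A \emph{cutoff} for $(Q',Q)$ is a smooth function with values in $[0,1]$, equal to $1$ on $Q'$ and supported in $\Int Q$, whose derivatives of order $j$ are bounded by $C_j\rho^{-j}$.
Here $C_j$ depends only on $j$ and $N$.
A sum of cutoffs for nonoverlapping congruent pairs, with coefficients in $[0,\lambda]$, has $\Cs^s$ norm $O(\lambda\rho^{-s})$.

The first example is a Cantor construction in the manner of Whitney \cite{Whi}.

\begin{example}\label{E1}
Let $N\ge2$.
There is an $f:\R^N\to\R$, of class $\Cs^s$ for all $s<N$, such that almost every $\bar y\in[0,1]$ has a preimage $\bar x$ with the following properties.
Both \eqref{fsemi} and \eqref{fsub} fail for $q=1/N$ and every $\gamma>0$, and $\bar x$ is a limit of local minimizers of $f$.
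\end{example}

\textbf{Proof.}
Put $b:=3^N$ and $\ell_k:=3^{-k}(k+2)/(k+1)$.
We define cubes $Q_w$ indexed by finite words $w$ in the digits $0,\ldots,b-1$, starting with a cube of side $\ell_0$ for the empty word.
If $w$ has length $k-1$, divide $Q_w$ into $b$ equal cubes, called cells, and number them so that the central one gets the digit $0$.
Let $Q_{wj}$ be the cube of side $\ell_k$ concentric with the $j$th cell, and let $\varphi_{wj}$ be a cutoff for this cube and its cell.
Set
\[
f:=\sum_{k\ge1}b^{-k}\sum_{w=w_1\ldots w_k}w_k\varphi_w.
\]
Since $\ell_{k-1}/3-\ell_k=3^{-k}/(k(k+1))$, the $k$th term has $\Cs^s$ norm $O(k^{2s}3^{(s-N)k})$.
Thus $f\in\Cs^s$ for $s<N$.

For $w$ of length $k$, put $y_w:=\sum_{j\le k}w_jb^{-j}$ and let $x_w$ be the centre of $Q_w$.
Then $f\ge y_w$ on $Q_w$.
Since $x_w$ lies in all the cubes $Q_{w0\ldots0}$, we have $f(x_w)=y_w$.
So $x_w$ is a local minimizer.

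For almost every $\bar y=\sum_k w_kb^{-k}$, the digits contain arbitrarily long blocks of $0$ and arbitrarily long blocks of $b-1$.
Fix such a $\bar y$, and let $\bar x$ be the common point of the cubes $Q_{w_1\ldots w_k}$.
Then $f(\bar x)=\bar y$ and $x_{w_1\ldots w_k}\to\bar x$.

Suppose $w_{k+1}=\ldots=w_{k+j}=0$ with $j\ge1$, and put $w:=w_1\ldots w_k$.
Then $\bar x$ lies in the central cell of $Q_w$, and $y:=\bar y-2b^{-k-j}<y_w$.
Hence
\[
d(\bar x,f^{-1}(y))\ge3^{-k-1},\qquad|y-\bar y|^{1/N}=2^{1/N}3^{-k-j}.
\]
Letting $j\to\infty$ disproves \eqref{fsemi}.

Suppose $w_k<b-1=w_{k+1}=\ldots=w_{k+j}$, and put $w:=w_1\ldots w_{k-1}(w_k+1)$.
Then $0<y_w-\bar y\le b^{-k-j}$, so $f>\bar y$ on $Q_w$.
Hence
\[
d(x_w,f^{-1}(\bar y))\ge3^{-k}/2,\qquad|f(x_w)-\bar y|^{1/N}\le3^{-k-j}.
\]
We can let $j$ and $k$ tend to infinity.
Then $x_w\to\bar x$, and \eqref{fsub} fails.
\qed

\medskip
The next example starts from the idea of Kaufman's mapping of rank one from a cube onto a square \cite{Kau}: at no point do both coordinates vary.
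To obtain a triple of hypersurfaces, this must remain true when the two coordinate functions are translated independently.
We achieve it by letting them act at alternating scales.

\begin{example}\label{E2}
Let $N\ge3$.
There are functions $g_1,g_2:\R^N\to\R$, of class $\Cs^s$ for all $s<N/2$, and sets $U\subset\R^N$ and $A\subset\R^2$ of positive measure, with $0\in U$, such that whenever $u_1-u_2\in U$ the mapping
\[
f(x):=\bigl(g_1(x+u_1),\,g_2(x+u_2)\bigr)
\]
has the following properties.
Its range is nowhere dense.
Every $\bar y\in A$ has a preimage $\bar x$ at which both \eqref{fsemi} and \eqref{fsub} fail for all $q>0$ and $\gamma>0$.
\end{example}

\textbf{Proof.}
\emph{The functions.}
Put
\[
r_k:=2^{-k^2},\qquad\theta_k:=k^{-2},\qquad M_k:=\lfloor4^k/k^3\rfloor^N.
\]
A \emph{$k$-cell} is a cube $Q$ of side $r_k$ centred at a point of $r_k\Z^N$.
Its \emph{plateau} $Q'$ is the concentric cube of side $(1-\theta_k)r_k$, and its \emph{wall} is $(\Int Q)\setminus Q'$.
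A \emph{$k$-box} is a cube of side $\theta_{k-1}r_{k-1}$ centred at a point of $r_{k-1}\Z^N$.
This side equals $r_k4^k/(2(k-1)^2)$.
We can therefore fix $k_0\ge3$ so large that $2N\sum_{k\ge k_0}\theta_k<1$ and, for $k\ge k_0$, every $k$-box contains at least $2M_k$ different $k$-cells.
Only cells and boxes with $k\ge k_0$ are used.

In every $k$-box, select $2M_k$ of these cells and label them bijectively by the pairs
\[
(w,\sigma)\in\{0,\ldots,M_k-1\}\times\{0,1\}.
\]
Call $w=w(Q)$ the \emph{digit} of the cell $Q$, and call $Q$ \emph{marked} if $\sigma=1$.
Congruences below are modulo $2$.
By induction on $k$, call a labelled $k$-cell \emph{active} if
\begin{itemize}
\item[(a)] $k\le k_0+1$, or it lies in the plateau of an active $(k-2)$-cell; and
\item[(b)] it lies in no marked $j$-cell with $j\equiv k$ and $j^2<k$.
\end{itemize}
Put $\lambda_{k_0-2}=\lambda_{k_0-1}:=1$ and $\lambda_k:=\lambda_{k-2}/(M_k+1)$.
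Since $\log_2(M_k+1)=2Nk+O(\log k)$,
\begin{equation}\label{lam}
\lambda_k=2^{-Nk^2/2+o(k^2)},\qquad M_k\lambda_k=\lambda_{k-2}-\lambda_k.
\end{equation}
With $\varphi_Q$ a cutoff for $(Q',Q)$, define
\[
g_i:=\sum_{k\equiv i}\lambda_k\sum_{Q\text{ an active $k$-cell}}w(Q)\varphi_Q\qquad(i=1,2).
\]
The $k$th term has $\Cs^s$ norm $O(\lambda_{k-2}(\theta_kr_k)^{-s})\le2^{(s-N/2)k^2+o(k^2)}$.
So $g_i\in\Cs^s$ for $s<N/2$.

\emph{The sets $A$ and $U$.}
Let $A_i$ be the set of all sums $\sum_{k\equiv i}w_k\lambda_k$ with $w_k\in\{0,\ldots,M_k-1\}$, and let $D_i\subset A_i$ be the countable set of finite sums.
These are the expansions in the mixed base $(M_k+1)_{k\equiv i}$ which omit the largest digit.
Hence $A_i$ is compact and nowhere dense, and its measure is $\prod_{k\equiv i}M_k/(M_k+1)>0$.
Put
\[
A:=(A_1\setminus D_1)\times(A_2\setminus D_2).
\]
Let $U$ consist of all $u$ whose distance from $r_k\Z^N$ in the maximum norm is at most $(\frac12-\theta_k)r_k$ for every $k\ge k_0$.
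Then $0\in U=-U$, and $U\cap[0,1]^N$ has measure at least $1-2N\sum_{k\ge k_0}\theta_k>0$.

Fix $u_1,u_2$ with $u_1-u_2\in U$.
From now on, all $k$-cells and $k$-boxes with $k\equiv i$ are translated by $-u_i$, so that the formula for $g_i$ describes the component $f_i$ of $f$.
The definition of $U$ gives:
\begin{itemize}
\item[$(*)$] every $(k+1)$-box lies in the plateau of a $k$-cell, and the plateau of every $k$-cell contains a $(k+1)$-box.
\end{itemize}

\emph{The range.}
Let $x$ lie in the wall of an active $k$-cell.
By $(*)$, it lies in no $(k+1)$-box.
By (a), it then lies in no active cell of any of the levels $k+1,k+3,\ldots$
It cannot lie in the wall of an active $j$-cell with $j<k$ and $j\not\equiv k$, since the same argument would then exclude it from all active $k$-cells.
Therefore $f_i(x)\in D_i$ for $i\not\equiv k$.

If $x$ lies in no wall of an active cell, all the cutoffs in the sums equal $0$ or $1$ at $x$, and $f(x)\in A_1\times A_2$.
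So the range of $f$ lies in the nowhere dense set $(A_1\times\R)\cup(\R\times A_2)$.
In particular, \eqref{fsemi} fails at every point.

\emph{Failure of \eqref{fsub}.}
Let $\bar y\in A$, with $\bar y_i=\sum_{k\equiv i}w_k\lambda_k$.
By $(*)$, there are $j$-cells $Q_j$ ($j\ge k_0$) with labels $(w_j,0)$ and $Q_{j+1}\subset Q_j'$.
Cells of one level do not overlap, so all the $Q_j$ are active.
Their common point $\bar x$ satisfies $f(\bar x)=\bar y$.

Given $k>k_0$, form a second chain $\widetilde Q_j$ ($k_0\le j\le k^2$) in the same way.
Take $\widetilde Q_j=Q_j$ for $j<k$, use the label $(w_k,1)$ for $j=k$, and use the labels $(w_j,0)$ for $j>k$.
These cells are also active.
Choose $x_k$ in the plateau of the last one.
It lies in the plateaus of all of them, so \eqref{lam} gives
\[
\|f(x_k)-\bar y\|\le\lambda_{k^2-1}+\lambda_{k^2}=2^{-Nk^4/2+o(k^4)}.
\]
Suppose $x\in\widetilde Q_k$ and $f(x)=\bar y$.
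Since $\bar y_1\notin D_1$ and $\bar y_2\notin D_2$, the point $x$ lies in no wall of an active cell.
By (a), an active $j$-cell containing $x$, with $j\equiv k$ and $j>k$, lies in the plateau of a $k$-cell, which must be $\widetilde Q_k$.
By (b), $j\le k^2$.
Hence $f_i(x)\in D_i$ for $i\equiv k$, a contradiction.
Thus $\widetilde Q_k$ misses $f^{-1}(\bar y)$, and
\[
d(x_k,f^{-1}(\bar y))\ge\theta_kr_k/2=2^{-k^2+o(k^2)}.
\]
Both $x_k$ and $\bar x$ lie in $Q_{k-1}$, so $x_k\to\bar x$.
The last two estimates disprove \eqref{fsub} for every $q>0$.
\qed

\medskip
\textbf{Proof of parts (iii) and (iv) of Theorems~\ref{T1} and \ref{T2}.}
Take $f$ from Example~\ref{E1} and $g=(g_1,g_2)$ from Example~\ref{E2}, and consider
\begin{align*}
\bO^1&:=\{\gph f,\ \R^N\times\{0\}\}&&\text{in }\R^{N+1},&e&=N-1,\\
\bO^2&:=\{\gph g,\ \R^N\times\{0\}\}&&\text{in }\R^{N+2},&e&=N-2,\\
\bO^3&:=\{\gph g_1,\ \gph g_2,\ \R^N\times\{0\}\}&&\text{in }\R^{N+1},&e&=N-2.
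\end{align*}
Write $a_i=(u_i,v_i)$ with $u_i\in\R^N$.
Up to a common translation, $\bO^1-a$ and $\bO^2-a$ consist of the original graph and $\R^N\times\{v_1-v_2\}$.
Likewise, $\bO^3-a$ is the triple \eqref{triple} with $f_i=g_i(\cdot+u_i)$ and $\bar y_i=v_i-v_3$.
By the examples, $\bO^1$ satisfies the conclusion of Theorem~\ref{T2}~(iii), while $\bO^2$ and $\bO^3$ satisfy that of Theorem~\ref{T2}~(iv).
This remains so after adding copies of the whole space to a collection.

The sets are of class $\Cs^2$, hence prox-regular, if $N\ge3$ for $\bO^1$, and if $N\ge5$ for $\bO^2$ and $\bO^3$.
The ambient dimensions are then $n\ge4$, $n\ge7$ and $n\ge6$, respectively.
This proves the two parts of Theorem~\ref{T1}.

For Theorem~\ref{T2}, it remains to adjust the codimensions.
If $\kappa\ge1$, two of the $c_i$ are positive.
If $\kappa\ge2$, either two of them are at least $2$, or three are positive.
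So in each case we have an example $\bO'$ in some $\R^{n'}$ with the required $e$ and with codimensions $c_i'\le c_i$.
Split the coordinates of $\R^{n-n'}$ into $m$ groups of sizes $c_i-c_i'$.
Let $L_i$ be the subspace on which the $i$th group vanishes, and put $\Omega_i:=\Omega_i'\times L_i$.
Any translates of the $L_i$ meet in exactly one point $x''$.
Using only points $(x',x'')$ and shifts $(x_i',0)$ in Definition~\ref{D1}, we see that each property of a translate of $\bO$ implies the same property of the corresponding translate of $\bO'$.
\qed

\section{Dual sufficient conditions}\label{S3}

In this section the sets are closed and subsmooth.
Then $\hO:=\Omega_1\times\ldots\times\Omega_m$ is subsmooth too, because $N_{\hO}(z)=\prod_iN_{\Omega_i}(z_i)$.
Put
\[
Y:=\Bigl\{y\in X^m\Bigm|\sum_iy_i=0\Bigr\},\qquad l:=\dim Y=(m-1)n.
\]
Let $P$ be the orthogonal projection onto $Y$, and put $S(y):=\hO\cap P^{-1}(y)$.
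The kernel of $P$ is the diagonal of $X^m$.
Hence
\begin{equation}\label{corr}
x\mapsto a+(x,\ldots,x)
\end{equation}
maps $\bigcap_i(\Omega_i-a_i)$ onto $S(Pa)$, and it multiplies distances by $\sqrt m$.

\begin{definition}
The \emph{corank} of $z\in\hO$ is the dimension of the linear span of the cone
\[
K(z):=N_{\hO}(z)\cap Y=\Bigl\{\xi\in X^m\Bigm|\xi_i\in N_{\Omega_i}(z_i),\ \sum_i\xi_i=0\Bigr\}.
\]
The corank of a common point of $\bO-a$ is that of its image under \eqref{corr}.
\end{definition}

At a common point of corank $0$, the collection is uniformly regular.
This follows from the dual criterion \cite[Theorem~2~(ii)]{KT} and the closedness of the graphs of the $N_{\Omega_i}$.

We need two known results.
The first is a special case of the Mordukhovich criterion for metric regularity \cite[Theorem~9.43]{RW}.
The second is Moreira's theorem \cite{Mor}, which extends \cite{Bat}; see also \cite[Theorem~1.1]{FKR}.

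\begin{lemma}\label{L1}
Let $P'$ be the orthogonal projection onto a subspace $Y'\subset X^m$, let $z_0\in\hO$, and suppose $N_{\hO}(z_0)\cap Y'=\{0\}$.
Put $S'(y'):=\{z\in\hO\mid P'z=y'\}$.
Then there are $L\ge1$ and $\delta>0$ such that
\begin{equation}\label{mr}
d(z,S'(y'))\le L\|P'z-y'\|\quad\text{for all }z\in\hO\cap B_\delta(z_0),\ y'\in Y'\cap B_\delta(P'z_0).
\end{equation}
\end{lemma}

\begin{lemma}[Sharp Sard theorem]\label{L2}
Let $g:\R^N\to\R^c$ have continuous derivatives of order $j\ge1$ which are locally H\"older with exponent $\alpha\in[0,1]$.
Let $0\le\rho<\min\{N,c\}$ be an integer.
Then the image of the set $\{\operatorname{rank}Dg\le\rho\}$ has zero Hausdorff measure in dimension $\rho+(N-\rho)/(j+\alpha)$.
\end{lemma}

The next two facts will be used for prox-regular sets.

\begin{lemma}\label{L3}
Let $A\subset\R^{2k}$ be compact, and let $g:A\to\R^k$ satisfy $\|g(x)-g(x')\|\le C\|x-x'\|^2$ on $A$.
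Then $g(A)$ is null.
\end{lemma}

\textbf{Proof.}
By Whitney's extension theorem \cite[Chapter~VI, Theorem~4]{Ste}, $g$ extends to a mapping on $\R^{2k}$ whose derivative is Lipschitz and vanishes on $A$.
Apply Lemma~\ref{L2} with $\rho=0$ and $j=\alpha=1$.
\qed

\begin{lemma}\label{L4}
If $\Omega\subset\R^n$ is subsmooth, every bounded subset of $\bd\Omega$ can be covered by $O(r^{1-n})$ balls of radius $r$ as $r\downarrow0$.
\end{lemma}

\textbf{Proof.}
By compactness, it suffices to work in a ball where \eqref{ss} holds with $\varepsilon=1/4$.
Fix a unit vector $v$.
If two points $\omega,\omega'$ in this ball have unit normals within $1/4$ of $v$, then $|\langle v,\omega'-\omega\rangle|\le\frac12\|\omega'-\omega\|$.
So the projection onto $v^\perp$ is bi-Lipschitz on the set of such points.
Every boundary point has a unit normal, and finitely many $v$ suffice.
\qed

\medskip
Let $W$ be the set of all $z\in\hO$ such that $z_i\in\bd\Omega_i$ for at least two indices $i$.

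\begin{theorem}\label{T3}
Let $e\ge0$, and suppose that every bounded subset of $W$ can be covered by $O(r^{-l-e})$ balls of radius $r$ as $r\downarrow0$.
Then, for almost all $a$, the collection $\bO-a$ is $[q]$-semiregular and $[q]$-subregular, for every $q<1/(e+1)$, at every common point of corank at most $1$.
\end{theorem}

The proof uses two propositions.
The first gives a single estimate which implies both properties.
The second is an intermediate value theorem near points of corank at most one.

\begin{proposition}\label{P1}
Let $\bar z=a+(\bar x,\ldots,\bar x)\in\hO$ and $\bar y:=P\bar z$.
Suppose that, for some $C>0$,
\begin{equation}\label{stab}
d(z,S(y))\le C\max\{\|Pz-\bar y\|,\|y-\bar y\|\}^q
\end{equation}
for all $z\in\hO$ near $\bar z$ and all $y\in Y$ near $\bar y$.
Then $\bO-a$ is $[q]$-semiregular and $[q]$-subregular at $\bar x$.
\end{proposition}

\textbf{Proof.}
For small $\hat x=(x_1,\ldots,x_m)$, use \eqref{stab} with $z=\bar z$ and $y=\bar y+P\hat x$:
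\[
\sqrt m\,d\Bigl(\bar x,\bigcap_i(\Omega_i-a_i-x_i)\Bigr)=d(\bar z+\hat x,S(y))\le\|\hat x\|+C\|\hat x\|^q.
\]
For $x$ near $\bar x$, put $w:=a+(x,\ldots,x)$ and let $z$ be a nearest point to $w$ in $\hO$.
Then $\|w-z\|\le\sqrt m\max_id(x,\Omega_i-a_i)$.
Since $Pw=\bar y$, using \eqref{stab} with $y=\bar y$ gives
\[
\sqrt m\,d\Bigl(x,\bigcap_i(\Omega_i-a_i)\Bigr)=d(w,S(\bar y))\le\|w-z\|+C\|w-z\|^q.
\]
As $q\le1$, both properties follow.
\qed

\begin{proposition}\label{P2}
Let $z_0\in\hO$ and $K(z_0)\subset\R u$, where $u\in Y$ is a unit vector.
Put $Y':=Y\cap u^\perp$ and $h(z):=\langle u,z\rangle$, and define $P'$ and $S'$ as in Lemma~\ref{L1}.
Then there are $L\ge1$ and $\delta>0$ such that \eqref{mr} holds and
\begin{equation}\label{ivt}
d(z^-,S(y'+\tau u))\le3\|z^+-z^-\|
\end{equation}
whenever $y'\in Y'$, $z^-,z^+\in S'(y')\cap B_\delta(z_0)$ and $h(z^-)\le\tau\le h(z^+)$.
\end{proposition}

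\textbf{Proof.}
We have $N_{\hO}(z_0)\cap Y'=\{0\}$.
Choose $L$ and $\delta$ so that \eqref{mr} holds with $10\delta$ in place of $\delta$, and \eqref{ss} holds for $\hO$ on $B_{10\delta}(z_0)$ with $\varepsilon=1/(4(L+1))$.

Put $\rho:=\|z^+-z^-\|\le2\delta$ and $w:=(z^-+z^+)/2$.
Let $z$ be a nearest point to $w$ in $\hO$.
Then $\xi:=w-z\in N_{\hO}(z)$ and $\|z^\pm-z\|\le\rho$.
By \eqref{ss},
\[
\|\xi\|^2=\tfrac12\langle\xi,z^--z\rangle+\tfrac12\langle\xi,z^+-z\rangle\le\varepsilon\rho\|\xi\|.
\]
Since $P'w=y'$, we have $\|P'z-y'\|\le\|\xi\|\le\varepsilon\rho$.
By \eqref{mr}, there is a $w'\in S'(y')$ with $\|w'-w\|\le(L+1)\varepsilon\rho=\rho/4$.
This point is within $3\rho/4$ of both $z^-$ and $z^+$.
Replace $z^-$ by $w'$ if $h(w')\le\tau$, and replace $z^+$ by $w'$ otherwise.

Repeating this step, we get pairs $z_k^\pm\in S'(y')$ with
\[
h(z_k^-)\le\tau\le h(z_k^+),\quad\|z_k^+-z_k^-\|\le(3/4)^k\rho,\quad\|z_{k+1}^--z_k^-\|\le(3/4)^{k+1}\rho.
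\]
All points used stay within $4\rho$ of $z^-$, hence in $B_{9\delta}(z_0)$, so every step is justified.
The two sequences have a common limit in $S(y'+\tau u)$, at distance at most $3\rho$ from $z^-$.
\qed

\medskip
\textbf{Proof of Theorem~\ref{T3}.}
Fix $p>e+1$ and a point $z_0$ of corank at most $1$.
Use the notation of Proposition~\ref{P2}, and put $G:=\hO\cap\Int B_{\delta/2}(z_0)$.
We find a null set $E\subset Y$ such that \eqref{stab} holds with $q=1/p$ at every $\bar z\in G$ with $P\bar z\notin E$.
This suffices: countably many such sets $G$ cover all points of corank at most $1$, the sets $P^{-1}(E)$ are null, and we can let $p\downarrow e+1$ along a sequence and apply Proposition~\ref{P1}.

\emph{The exceptional set.}
For $k\ge1$, put $r:=2^{-k}$ and $t:=r^p$.
Cover $\{z\in G\mid d(z,W)\le r\}$ by $O(r^{-l-e})$ nonempty sets $Q\subset G$ of diameter at most $r$.
For each $Q$, define two $L$-Lipschitz functions on $Y'$:
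\[
h_Q^+(y'):=\sup_{w\in Q}\{h(w)-L\|P'w-y'\|\},\qquad
h_Q^-(y'):=\inf_{w\in Q}\{h(w)+L\|P'w-y'\|\}.
\]
Let $E_Q$ be the set of all $y'+\tau u$ such that $d(y',P'Q)\le r$ and $\tau$ is within $(L+1)t$ of $h_Q^+(y')$ or of $h_Q^-(y')$.
By Fubini's theorem, $E_Q$ has measure $O(r^{l-1}t)$.
So the union $E_k$ of the sets $E_Q$ has measure $O(r^{p-e-1})$.
By the Borel--Cantelli lemma, the set $E$ of points which lie in infinitely many $E_k$ is null.

\emph{The estimate.}
Let $\bar z\in G$ and $\bar y:=P\bar z=\bar y'+\bar\tau u\notin E$.
We claim that, for all large $k$,
\begin{equation}\label{claim}
z\in G,\ y\in Y,\ \max\{\|Pz-\bar y\|,\|y-\bar y\|\}\le t\quad\Longrightarrow\quad d(z,S(y))\le21Lr.
\end{equation}
Take $k$ so large that $\bar y\notin E_k$, $8\sqrt m\,t\le r$ and $3Lr\le\delta/2$.

Suppose first that $d(z,W)>r$.
Then $d(z_i,\bd\Omega_i)\le r/2$ for at most one index.
Hence there is a $j$ such that $B_{r/2}(z_i)\subset\Omega_i$ for all $i\ne j$.
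Put $v:=y-Pz$, so that $\|v\|\le2t$.
The point with components $z_i+v_i-v_j$ belongs to $S(y)$ and is within $4\sqrt m\,t\le r$ of $z$.

Otherwise $z$ lies in some $Q$.
Then $d(\bar y',P'Q)\le r$, and taking $w=z$ shows that $h_Q^+(\bar y')\ge\bar\tau-(L+1)t$.
Since $\bar y\notin E_Q$, it follows that $h_Q^+(\bar y')>\bar\tau+(L+1)t$.
Writing $y=y'+\tau u$, we get $h_Q^+(y')>\tau$.
So there is a $w\in Q$ with
\[
h(w)-L\|P'w-y'\|>\tau,\qquad\|P'w-y'\|\le r+2t\le2r.
\]
By \eqref{mr}, there is a $z^+\in S'(y')$ with $\|z^+-w\|\le L\|P'w-y'\|$.
Then $h(z^+)>\tau$ and $\|z^+-z\|\le3Lr$.
The same argument with $h_Q^-$ gives a $z^-\in S'(y')$ with $h(z^-)<\tau$ and $\|z^--z\|\le3Lr$.
Both points lie in $B_\delta(z_0)$, and \eqref{ivt} yields $d(z,S(y))\le3Lr+18Lr$.
This proves \eqref{claim}.

Finally, let $\mu$ be the maximum in \eqref{stab}.
If $\mu=0$, then $z\in S(y)$.
If $\mu>0$ is small, choose $k$ with $2^{-(k+1)p}<\mu\le2^{-kp}$.
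Then \eqref{claim} gives $d(z,S(y))\le42L\mu^{1/p}$.
\qed

\medskip
It remains to remove the points of higher corank.
For $k\ge1$, let $\Sigma_k$ be the set of points of $\hO$ of corank at least $k$.

\begin{proposition}\label{P3}
Let the sets be prox-regular.
Then $P(\Sigma_k)$ is null in $Y$ in each of the following cases:
\begin{enumerate}
\item $n\le2k+1$;
\item $m=2$ and $n\le3k$;
\item $\Omega_1$ is a subspace of dimension at most $2k$.
\end{enumerate}
\end{proposition}

\textbf{Proof.}
Fix $\bar z\in\Sigma_k$ and linearly independent $\eta^1,\ldots,\eta^k\in K(\bar z)$.
The set
\[
T:=\{z\in\hO\cap B_\varepsilon(\bar z)\mid K(z)\cap B_\varepsilon(\eta^j)\ne\emptyset\ \ (j=1,\ldots,k)\}
\]
is compact, since $K$ has closed graph.
We show that $P(T)$ is null when $\varepsilon$ is small.
This suffices, because the space of all tuples $(\bar z,\eta^1,\ldots,\eta^k)$ is Lindel\"of, so countably many such sets $T$ cover $\Sigma_k$.
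Below, $C$ denotes constants which do not depend on $\varepsilon$ or on the points chosen in $T$.

Let $V\subset Y$ be the span of $\eta^1,\ldots,\eta^k$.
Consider $z,z'\in T$ such that $\Delta:=z'-z$ satisfies $P\Delta\in V$.
Note that $\|\Delta\|\le2\varepsilon$.
Given $j$, take $\xi\in K(z)$ and $\xi'\in K(z')$ within $\varepsilon$ of $\eta^j$.
By \eqref{pr},
\begin{equation}\label{two}
\langle\xi_i,\Delta_i\rangle\le C\|\Delta\|^2,\qquad-\langle\xi_i',\Delta_i\rangle\le C\|\Delta\|^2\qquad(i=1,\ldots,m).
\end{equation}
Sum over $i$.
Since $\xi,\xi'\in Y$, we may replace $\Delta$ by $P\Delta$ on the left, and obtain
\[
|\langle\eta^j,P\Delta\rangle|\le\varepsilon\|P\Delta\|+C\|\Delta\|^2.
\]
The expression $\max_j|\langle\eta^j,\cdot\rangle|$ is a norm on $V$.
Hence, for small $\varepsilon$,
\begin{equation}\label{quad}
\|P\Delta\|\le C\|\Delta\|^2.
\end{equation}
In particular, $\|\Delta_i-\Delta_1\|\le2\|P\Delta\|\le C\varepsilon\|\Delta\|$ for all $i$.
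So $\|\Delta\|\le C\|\Delta_1\|$ for small $\varepsilon$.

Let $H\subset X$ be the span of all the components $\eta_i^j$.
Without summation, \eqref{two} gives $|\langle\eta_i^j,\Delta_i\rangle|\le C\varepsilon\|\Delta\|$.
Therefore $|\langle\eta_i^j,\Delta_1\rangle|\le C\varepsilon\|\Delta_1\|$ for all $i$ and $j$.
For small $\varepsilon$, the orthogonal projection $\pi$ onto $H^\perp$ thus satisfies $\|\Delta_1\|\le2\|\pi\Delta_1\|$.

Always $\dim H\ge1$.
If $m=2$, then $\eta^j=(\eta_1^j,-\eta_1^j)$, so $\dim H=k$.
Hence $\pi$ has rank at most $2k$ in cases (i) and (ii).
In case (iii), let $\pi$ instead be the projection onto $\Omega_1$, so that $\pi\Delta_1=\Delta_1$.
In all cases, \eqref{quad} gives
\[
\|Pz'-Pz\|\le C\|\pi z_1'-\pi z_1\|^2.
\]
For each $y\in Y$, it follows that on the compact set $T\cap P^{-1}(y+V)$ the point $Pz$ is a function of $\pi z_1$ to which Lemma~\ref{L3} applies.
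So $P(T)\cap(y+V)$ is null in the $k$-dimensional plane $y+V$.
By Fubini's theorem, the compact set $P(T)$ is null.
\qed

\medskip
\textbf{Proof of parts (i) and (ii) of Theorem~\ref{T1}.}
If $n\le3$, then $P(\Sigma_1)$ is null by Proposition~\ref{P3}.
For almost all $a$, all common points of $\bO-a$ therefore have corank $0$.

If $4\le n\le n_m$, then $P(\Sigma_2)$ is null by the same proposition.
For almost all $a$, all common points have corank at most $1$.
By Lemma~\ref{L4}, bounded subsets of $W$ can be covered by $O(r^{-(mn-2)})$ balls of radius $r$.
Since $mn-2=l+(n-2)$, Theorem~\ref{T3} applies with $e=n-2$.
\qed

\medskip
\textbf{Proof of parts (i) and (ii) of Theorem~\ref{T2}.}
Here $\hO$ is a $\Cs^s$ manifold of dimension $l+e$, so the covering hypothesis of Theorem~\ref{T3} holds.
The space $K(z)$ is the orthogonal complement in $Y$ of the image under $P$ of the tangent space at $z$.
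Thus $\Sigma_k$ is the set where $P|_{\hO}$ has rank at most $l-k$.
By Lemma~\ref{L2}, applied in countably many charts, $P(\Sigma_k)$ is null if
\[
l-k+\frac{e+k}{s}\le l,\quad\text{that is, if}\quad s\ge\frac ek+1.
\]
Also, an element of $K(z)$ is determined by any $m-1$ of its components.
Hence $\Sigma_k$ is empty for $k>\kappa$.
Taking $k=1$ proves (i).
Taking $k=2$ and applying Theorem~\ref{T3} proves (ii).
\qed

\medskip
\textbf{Proof of Corollary~\ref{C1}.}
Let $\Omega_1,\Omega_2$ be compact and prox-regular, with $n\le6$.
The sets $\Omega_1-a_1$ and $-\Omega_2-a_2$ meet exactly when $a_1-a_2\in\Omega_1+\Omega_2$.
If this pair is $[q]$-semiregular at some point, then $a_1-a_2$ is interior to the sum.
By Theorem~\ref{T1}, almost every point of the compact set $\Omega_1+\Omega_2$ is therefore interior.

For $n\ge7$, take $g=(g_1,g_2)$ from Example~\ref{E2} with $N=n-2$; it is of class $\Cs^2$.
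Choose $R$ so that $g(B_R(0))$ has positive measure.
Let $\Omega_1$ be the graph of $g$ over $B_R(0)$, and let $\Omega_2:=B_{2R}(0)\times\{0\}$.
Both sets are compact and prox-regular.
Their sum contains $B_R(0)\times g(B_R(0))$ and lies in the nowhere dense set $\R^N\times g(\R^N)$.
\qed

\section{Generic $[q]$-regularity of set-valued mappings}\label{S4}

A mapping $F:\R^N\rightrightarrows\R^c$ is \emph{metrically $[q]$-semiregular} at $(\bar x,\bar y)\in\gph F$ if, for some $\gamma>0$ and all $y$ near $\bar y$,
\[
\gamma\,d(\bar x,F^{-1}(y))\le\|y-\bar y\|^q.
\]
It is \emph{metrically $[q]$-subregular} there if, for some $\gamma>0$ and all $x$ near $\bar x$,
\[
\gamma\,d(x,F^{-1}(\bar y))\le d^q(\bar y,F(x)).
\]
By \cite[Section~4]{KT}, these properties are equivalent to the corresponding properties of the pair $\{\gph F,\R^N\times\{\bar y\}\}$ at $(\bar x,\bar y)$.
Call $\bar y$ a \emph{$[q]$-stable value} of $F$ if both hold at $(\bar x,\bar y)$ for every $\bar x\in F^{-1}(\bar y)$.

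Consider the pair $\Omega_1:=\R^N\times\{0\}$, $\Omega_2:=\gph F$.
Up to a common translation, $\bO-a$ is the pair above with $\bar y$ equal to the $\R^c$-component of $a_2-a_1$.
So almost all values of $F$ are $[q]$-stable if $\bO$ is generically $[q]$-semiregular and generically $[q]$-subregular.

\begin{proposition}
Let $f:\R^N\to\R^c$ be of class $\Cs^s$, where $N>c\ge2$ and $s\ge(N-c)/2+1$.
Then almost all values of $f$ are $[q]$-stable for every $q<1/(N-c+1)$.
The order $q=1/(N-c+1)$ cannot be guaranteed if $s<N-c+1$.
No positive order can be guaranteed under any smaller lower bound on $s$.
\end{proposition}

\textbf{Proof.}
Apply Theorem~\ref{T2}~(ii) with $n=N+c$ and $e=N-c$.
For sharpness, use the mappings $(x,w)\mapsto(f(x),w)$.
Here $f$ is taken either from Example~\ref{E1} in dimension $N-c+1$, or from Example~\ref{E2} in dimension $N-c+2$ with $u_1=u_2=0$.
\qed

\medskip
In particular, such a mapping is open at every point of almost every fibre, with about half the smoothness required by Sard's theorem.
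For prox-regular graphs, only the dimension of the domain matters in the positive result.

\begin{proposition}
Let $F:\R^N\rightrightarrows\R^c$ have a closed prox-regular graph, with $1\le N\le4$.
Then almost all values of $F$ are $[q]$-stable for every $q<1/N$.
For $N=3$ and $N=4$, the order $q=1/N$ cannot be guaranteed.
For $N\ge5$ and $c=2$, no positive order can be guaranteed.
\end{proposition}

\textbf{Proof.}
By Proposition~\ref{P3}~(iii), $P(\Sigma_2)$ is null.
Here $l=n$ and $W\subset\Omega_1\times\bd\Omega_2$.
By Lemma~\ref{L4}, Theorem~\ref{T3} applies with $e=N-1$.
The remaining statements follow from Examples~\ref{E1} and \ref{E2}, whose mappings are of class $\Cs^2$ in the stated dimensions.
\qed

\begin{thebibliography}{99}

\bibitem{ADT}
D. Aussel, A. Daniilidis, L. Thibault, Subsmooth sets: functional characterizations and related concepts, Trans. Amer. Math. Soc. 357 (2005) 1275--1301.

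\bibitem{Bat}
S.~M. Bates, Toward a precise smoothness hypothesis in Sard's theorem, Proc. Amer. Math. Soc. 117 (1993) 279--283.

\bibitem{CK}
N.~D. Cuong, A.~Y. Kruger, Transversality properties: primal sufficient conditions, Set-Valued Var. Anal. 29 (2021) 221--256; arXiv:1902.06186.

\bibitem{DIL}
D. Drusvyatskiy, A.~D. Ioffe, A.~S. Lewis, Transversality and alternating projections for nonconvex sets, Found. Comput. Math. 15 (2015) 1637--1651.

\bibitem{Fed}
H. Federer, Curvature measures, Trans. Amer. Math. Soc. 93 (1959) 418--491.

\bibitem{FKR}
A. Ferone, M.~V. Korobkov, A. Roviello, On some universal Morse--Sard type theorems, J. Math. Pures Appl. 139 (2020) 1--34; arXiv:1706.05266.

\bibitem{Iof}
A.~D. Ioffe, A Sard theorem for tame set-valued mappings, J. Math. Anal. Appl. 335 (2007) 882--901.

\bibitem{Kau}
R. Kaufman, A singular map of a cube onto a square, J. Differential Geom. 14 (1979) 593--594.

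\bibitem{KT}
A.~Y. Kruger, N.~H. Thao, About $[q]$-regularity properties of collections of sets, J. Math. Anal. Appl. 416 (2014) 471--496; arXiv:1310.5763.

\bibitem{Mor}
C.~G. Moreira, Hausdorff measures and the Morse--Sard theorem, Publ. Mat. 45 (2001) 149--162.

\bibitem{PRT}
R.~A. Poliquin, R.~T. Rockafellar, L. Thibault, Local differentiability of distance functions, Trans. Amer. Math. Soc. 352 (2000) 5231--5249.

\bibitem{RZ}
J. Rataj, M. Z\"ahle, A remark on mixed curvature measures for sets with positive reach, Beitr\"age Algebra Geom. 43 (2002) 171--179.

\bibitem{RW}
R.~T. Rockafellar, R.~J.-B. Wets, Variational Analysis, Springer, Berlin, 1998.

\bibitem{Ste}
E.~M. Stein, Singular Integrals and Differentiability Properties of Functions, Princeton University Press, Princeton, 1970.

\bibitem{Whi}
H. Whitney, A function not constant on a connected set of critical points, Duke Math. J. 1 (1935) 514--517.

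\end{thebibliography}
\end{document}
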